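# Relative error regression for censored data with multiplicative outliers of unknown law: the minimax exponent under an endpoint condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $T$ be a lifetime with covariate $X\in[0,1]^d$, right censored by a variable independent of $(X,T)$. Each recorded time is multiplied by an independent factor, which equals one with probability at least $1-\varepsilon>1/2$ and is otherwise arbitrary. The laws of the factor and of the censoring variable are both unknown. We assume that the true times are bounded away from zero, that $T$ has a positive density at a finite upper endpoint, and that the censoring and the covariate effect are nondegenerate. With $p\ge4$ derivatives in time and smoothness $\beta$ in the covariate, the minimax exponent for uniform estimation of the relative error regression function is
$$\min\Big\{\frac{\beta}{2\beta+d},\ \frac{p}{2p+5}\Big\}.$$
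The outlier-free rate is kept if and only if $pd\ge5\beta$. Censoring is what makes this possible: for complete data the regression function is not identifiable.

*Keywords:* Blind deconvolution. Censored data. Minimax lower bound. Outliers. Relative error regression. Volterra equation.

## 1. Introduction

Let $T$ be a positive lifetime and $X$ a covariate with density $f$ on $[0,1]^d$. The predictor with the least mean squared relative error is (Park and Stefanski, 1998)
$$r(x)=\frac{\bar r_1(x)}{\bar r_2(x)},\qquad \bar r_\ell(x)=f(x)\,\mathbb E[T^{-\ell}\mid X=x].\tag{1.1}$$
Under right censoring by a variable $C$ with survival function $\overline G$, the lifetime is replaced by $Y=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. Bouhadjera, Ould Saïd and Remita (2019) assume, as we shall, that
$$C\text{ is independent of }(X,T).\tag{1.2}$$
They smooth the synthetic data $\delta Y^{-\ell}/\overline G(Y)$, with $\overline G$ estimated by the Kaplan–Meier method. For $d=1$ and twice continuously differentiable $\bar r_\ell$, their Lemmas 1–3 give the uniform almost sure rate $(\log n/n)^{2/5}$.

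Their motive for using relative error is resistance to outliers. They illustrate it by multiplying 20 of 500 sample values by 10, 50 or 100, but their theorems concern clean samples. Bouhadjera and Ould Saïd (2020) and Boucetta *et al.* (2023) also examine outliers numerically. We ask how far the rate extends to such data. We read the experiment as producing $n$ independent copies of
$$(X,Z,\delta),\qquad Z=MY,\qquad M>0\text{ independent of }(X,T,C),\tag{1.3}$$
where $M=1$ for most observations. For complete data, replacing $T$ by $MT$ multiplies $r$ by $\mathbb E M^{-1}/\mathbb E M^{-2}$ when these moments are finite. This ratio can be arbitrarily small, however rare the outliers.

Salibian-Barrera and Yohai (2008) and Beyhum and Van Keilegom (2021) treat outliers in censored linear models. On the logarithmic scale, (1.3) is a deconvolution problem. Comte *et al.* (2018) study noisy censored times with a known noise law, and Brenner Miguel *et al.* (2023) learn a multiplicative noise law from an auxiliary sample. Kotlarski (1967) and Gassiat *et al.* (2022) identify an unknown noise law from two observed coordinates, the latter with logarithmic rates for the density. Here only the smaller of $MT$ and $MC$ is seen. Kneip *et al.* (2015) use a jump of the density at a boundary when the noise is normal with unknown variance. Closest in spirit is the use of covariates to identify dependent competing risks (Heckman and Honoré, 1989), most recently with one excluded covariate and an Archimedean copula (Tedesco, 2026).

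The observation behind this paper is the following. Under (1.2), the subjects censored at a given time have the same covariate law as those still at risk. Multiplying the times by a random factor breaks this equality. Under the hypotheses of Section 3, the way it is broken determines the law of the factor up to scale. We obtain the exact exponent at which $r$ can then be estimated. For $d=1$ and $\beta=2$, the rate $(\log n/n)^{2/5}$ survives if and only if $p\ge10$. We know of no earlier identification theorem or rate for (1.3) in which the laws of $T$, $C$ and $M$ are all nonparametric and unknown.

Section 2 defines the estimator and Section 3 states the hypotheses and results. Section 4 gives the example on which the lower bounds are built. Section 5 contains the proofs.

## 2. Definition of the estimator

We work on the scale $t=-\log y$. Put $V=-\log Y$ and $W=-\log Z$, and let $\mu$ be the law of $-\log M$. Let $\tau_F$ be the upper endpoint of $T$ and $t_0=-\log\tau_F$. Fix a measurable $w:[0,1]^d\to[-1,1]$. For $t>t_0$, and at $t_0$ by continuity, define
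$$H(t)=\mathbb P(V\le t),\qquad \lambda(t)=\frac{d}{dt}\log\overline G(e^{-t}),\qquad R(t)=\mathbb E[w(X)\mid T\ge e^{-t}].$$
Set
$$(A_0,A_1,A_2,A_3)=(H,\ \lambda H,\ RH,\ \lambda RH),\tag{2.1}$$
extended by zero to the left of $t_0$. By (1.2),
$$A_1(t)\,dt=\mathbb P(V\in dt,\delta=0),\quad A_2(t)=\mathbb E[w(X);V\le t],\quad A_3(t)\,dt=\mathbb E[w(X);V\in dt,\delta=0].$$

We identify a function with the measure of which it is the density. The unit mass at $a$ is $\iota_a$, and $\iota=\iota_0$. The notation $A_j''$ means the distributional derivative on $\mathbb R$, so that $H''$ has an atom at $t_0$.

By (1.3), the following are unbiased for $\mu*A_j$:
$$\hat A_0(t)=\frac1n\sum_i\mathbf 1\{W_i\le t\},\qquad \hat A_1=\frac1n\sum_i(1-\delta_i)\iota_{W_i},$$
$$\hat A_2(t)=\frac1n\sum_iw(X_i)\mathbf 1\{W_i\le t\},\qquad \hat A_3=\frac1n\sum_iw(X_i)(1-\delta_i)\iota_{W_i}.$$
For a signed measure $m$, let $\|m\|_\sigma=\sigma^{-1}\sup|m(I)|$, the supremum being over intervals of length at most $\sigma$. The two bandwidths are
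$$\sigma=(\log n/n)^{1/(2p+5)},\qquad h=(\log n/n)^{1/(2\beta+d)}.$$

**First step.** Among all $(H,\lambda,R,\mu)$ allowed by hypotheses **S**, **N** and **M** below, choose $(H_*,\lambda_*,R_*,\mu_*)$ minimizing
$$\Delta_n=\|\hat A_0-\mu*A_0\|_\infty+\sum_{j=1}^3\|\hat A_j-\mu*A_j\|_\sigma\tag{2.2}$$
to within $\sigma^{p+2}$. The functions $\mu*A_j$ range over a uniformly separable set, so the choice can be made measurably from a countable family. Let $t_*$ be the fitted endpoint. Extend $\lambda_*$ to the left of $t_*$ by its Taylor polynomial of degree $p$.

**Second step.** Since $\mu_*\{0\}\ge1-\varepsilon$, a geometric series gives a convolution inverse $\mu_*^{-1}$ of total variation at most $(1-2\varepsilon)^{-1}$. Let $m_*$ be the convolution inverse of $H_*''(t_*+\cdot)$ supported on $[0,\infty)$ (Lemma 2). Fix a smooth $\omega$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. With $B$ as in **S** and $\ell=1,2$, put
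$$\varphi_\ell(t)=\omega(B-t)\exp\Big(\ell t+\int_t^B\lambda_*\Big),\qquad \chi_\ell(t)=-\omega(t)\int\varphi_\ell'(t-t_*+u)\,m_*(du),$$
$$\psi_\ell(z)=\int\chi_\ell(z+u)\,(\mu_*^{-1}*H_*')(u)\,du .$$
The variables $\delta_i\psi_\ell(W_i)$ are the new synthetic data. The estimator is
$$\hat r(x)=\frac{\hat r_1(x)}{\hat r_2(x)},\qquad \hat r_\ell(x)=\frac1n\sum_{i=1}^n\delta_i\psi_\ell(W_i)K_h(x-X_i),\tag{2.3}$$
where $K_h=h^{-d}K(\cdot/h)$. We set $\hat r=0$ where $\hat r_2=0$.

## 3. Hypotheses and main results

Fix an integer $p\ge4$, positive numbers $\beta,B,L,\kappa$, a proportion $0<\varepsilon<1/2$, and a closed cube $\mathcal C\subset(0,1)^d$ with nonempty interior.

**S.**
- *i)* $Y\ge e^{-B}$ almost surely, and $\tau_F\le1$.
- *ii)* $H$, $RH$ and $\lambda$ have norm at most $L$ in $C^p[t_0,\infty)$.
- *iii)* $J:=H'(t_0+)\ge\kappa$.

**N.** For all $t\in[t_0,B]$:
- *i)* $|\lambda(t)-\lambda(t_0)|\ge\kappa(t-t_0)$.
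- *ii)* $|R(t)-R(t_0)|\ge\kappa(t-t_0)$.

**M.** $\mathbb P(M\ne1)\le\varepsilon$.

**D.**
- *i)* $(X,-\log T)$ has a density $f(x,t)\le L$.
- *ii)* $\bar r_1$ and $\bar r_2$ have $\beta$-Hölder norm at most $L$ on $[0,1]^d$.
- *iii)* $\bar r_2\ge\kappa$ on $\mathcal C$.

**K.** The kernel is Lipschitz and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$.

We write $\mathcal P$ for the set of models (1.2)–(1.3) satisfying **S**, **N**, **M** and **D**.

### 3.1. Discussion of the hypotheses

1. Bouhadjera *et al.* (2019) also assume lifetimes bounded away from zero and infinity, with $\overline G(\tau_F)>0$. The bound $\tau_F\le1$ is a choice of unit, and $\tau_F$ is unknown. The smoothness in time **S** *ii)* is an additional assumption. So is **S** *iii)*, which requires a positive density at $\tau_F$.

2. At $y=e^{-t}$, $\lambda(t)$ is $y$ times the censoring hazard. Given **S**, condition **N** *i)* holds for some $\kappa$ if that hazard is nondecreasing and positive at $\tau_F$. Condition **N** *ii)* holds for some $\kappa$ if the mean of $w(X)$ among survivors is monotone in time, with nonzero derivative at $\tau_F$.

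3. The outliers may go upward or downward, and $M$ needs neither moments nor a density. The model does require that $M$ be independent of $(X,T,C)$ and that $\delta$ be recorded correctly.

4. The bound $1/2$ cannot be reached. The time $Y$ with $M$ uniform on $\{1,a\}$ gives the same data as $aY$ with $M$ uniform on $\{1/a,1\}$.

5. The estimator uses $w$ and the constants above. It serves to establish the attainable rate, and we make no claim about computing it efficiently.

### 3.2. Results

**Theorem 1.** *Under* **K**, *there is a constant $c_1$ such that, for all large $n$,*
$$\sup_{\mathcal P}\ \mathbb P\Big(\sup_{x\in\mathcal C}|\hat r(x)-r(x)|>c_1\max\Big\{\Big(\frac{\log n}n\Big)^{\frac{\beta}{2\beta+d}},\Big(\frac{\log n}n\Big)^{\frac p{2p+5}}\Big\}\Big)\le\frac{c_1}{n^2}.$$
*In particular, this rate holds almost surely in every model of $\mathcal P$.*

Neither exponent can be improved.

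**Theorem 2.** *Let $w(x)=2x_1-1$, and let $L$ be large enough and $\kappa$ small enough. There is $c_2>0$ such that, for all large $n$ and every estimator $\check r$,*
$$\sup_{\mathcal P}\ \mathbb P\Big(\sup_{x\in\mathcal C}|\check r(x)-r(x)|\ge c_2\max\Big\{\Big(\frac{\log n}n\Big)^{\frac{\beta}{2\beta+d}},\ n^{-\frac p{2p+5}}\Big\}\Big)\ge c_2 .$$
*This remains true when $\tau_F$ and the law of $X$ are known.*

**Remark 1.** If $pd\ge5\beta$, the two bounds agree up to constants and equal the outlier-free rate of Stone (1982). If $pd<5\beta$, the outliers cost a power of $n$. In that case the bounds differ by a factor $(\log n)^{p/(2p+5)}$, which we do not remove.

Identification up to scale needs no assumption on the law of $M$.

**Theorem 3.** *Let two models (1.2)–(1.3), the second marked by a star, satisfy* **S** *and* **N** *with the same $w$. Suppose they give the same law to $(X,Z,\delta)$. Then, for some $a>0$, $(X_*,T_*)$ has the law of $(X,aT)$ and $M_*$ has the law of $M/a$. If both factors equal one with probability greater than $1/2$, then $a=1$.*

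### 3.3. Return to complete data, and other limits

**Theorem 4.** *Let $w(x)=2x_1-1$, and let $L$ be large enough and $\kappa$ small enough.*

*i) In each of the following cases there are two models satisfying* **M** *that give the same law to $(X,Z,\delta)$, and whose regression functions differ at every point.*

- *(a) There is no censoring, and* **S**, **N** *ii) and* **D** *hold.*
- *(b) $T$ is independent of $X$, and (1.2),* **S**, **N** *i) and* **D** *hold.*
- *(c) One model is in $\mathcal P$. In the other, $M\equiv1$ and (1.2) is replaced by conditional independence of $C$ and $T$ given $X$.*

*ii) If* **S** *iii) is removed from the definition of $\mathcal P$, then for every $\gamma>0$ the lower bound of Theorem 2 holds with the rate $n^{-\gamma}$.*

Thus neither censoring nor a covariate suffices alone. Bouhadjera *et al.* (2019, Section 3.1) suggest weakening (1.2) to conditional independence. Case *(c)* shows that, with outliers, this destroys identification.

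## 4. An example

Let $X$ be uniform and $w(x)=2x_1-1$. Let $\pi\in C^\infty[0,\infty)$ be a probability density, positive on $[0,B/2)$ and zero afterwards, with distribution function $\Pi$. Given $X=x$, let $-\log T$ have distribution function
$$F_x=\Pi+\alpha(x)\,\Pi(1-\Pi),\qquad\alpha(x)=w(x)/2.\tag{4.1}$$
Take $\lambda=1-\Pi$. That is, $\overline G(e^{-t})=\Gamma(t):=\exp(-\int_t^\infty\lambda)$ for $t\ge0$, and the remaining mass of $C$ lies above $1$.

Then $t_0=0$, $H=\Pi\Gamma$ and $R=(1-\Pi)/6$. So **S**, **N** and **D** hold for large $L$ and small $\kappa$. With $H_x=F_x\Gamma$, the conditional densities of $V$ on $\{\delta=0\}$ and $\{\delta=1\}$ are
$$q_{x,0}=\lambda H_x,\qquad q_{x,1}=H_x'-\lambda H_x.\tag{4.2}$$
The regression function is
$$r(x)=\frac{a_1+\alpha(x)b_1}{a_2+\alpha(x)b_2},\qquad a_\ell=\int e^{\ell t}\pi\,dt,\quad b_\ell=\int e^{\ell t}(1-2\Pi)\pi\,dt.\tag{4.3}$$
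Under the density $e^t\pi/a_1$, the functions $e^t$ and $1-2\Pi$ are strictly negatively correlated. Hence $b_2/a_2<b_1/a_1$, and (4.3) has a positive derivative in $\alpha$ on $[-3/4,3/4]$.

## 5. Auxiliary results and proofs

The constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $\sigma$, $x$ or the particular model in the class.

### Proof of Theorem 1

Let $q_x(t)=f(x,t)\overline G(e^{-t})$ and $\tilde r_\ell(x)=\int\psi_\ell\,(\mu*q_x)$. We use the decomposition
$$\hat r_\ell-\bar r_\ell=(\hat r_\ell-K_h*\tilde r_\ell)+K_h*(\tilde r_\ell-\bar r_\ell)+(K_h*\bar r_\ell-\bar r_\ell).\tag{5.1}$$
By **D** *ii)* and **K**, the last term is $O(h^\beta)$ on $\mathcal C$. The other two need four lemmas.

**Lemma 1.** *With probability $1-O(n^{-2})$, the criterion (2.2) at the true model is $O(\sigma^{p+2})$, and*
$$\sup_{x\in\mathcal C,\,t\in\mathbb R}\Big|\frac1n\sum_i\delta_i\mathbf 1\{W_i\le t\}K_h(x-X_i)-\mathbb E\big[\delta\mathbf 1\{W\le t\}K_h(x-X)\big]\Big|\lesssim h^\beta .$$

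*Proof.* Split $w$ and $K$ into positive and negative parts. Up to normalization, every quantity is then a centered empirical mean of $g(X,\delta)\mathbf 1\{W\in I\}$, with $g\ge0$ bounded and $I$ an interval.

Each $I$ lies between two intervals, the inner one possibly empty, whose endpoints are $k/n$-quantiles of $W$ and whose probabilities differ by at most $2/n$. Since $K$ is Lipschitz, $x$ can be restricted to a grid of mesh $n^{-3}$. This leaves polynomially many means.

Both $W$ and $X$ have bounded densities. So the summands have variance $O(1)$ for $\hat A_0,\hat A_2$, variance $O(\sigma)$ for $\hat A_1,\hat A_3$, and variance $O(h^d)$ for the kernel sum. Bernstein's inequality and a union bound give, after normalization, the respective orders
$$\sqrt{\frac{\log n}n}\le\sigma^{p+2},\qquad\sqrt{\frac{\log n}{n\sigma}}=\sigma^{p+2},\qquad\sqrt{\frac{\log n}{nh^d}}=h^\beta .$$
For $\hat A_2$ we also use $\|\cdot\|_\sigma\le\|\cdot\|_\infty$. ∎

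**Lemma 2.** *Assume* **S** *and* **N**, *and translate the endpoint to $0$. Then $H''$ has a convolution inverse $J^{-1}\iota+\rho$ supported on $[0,\infty)$. On every fixed interval $[0,B']$:*

- *$\rho$ is bounded in $C^{p-2}$;*
- *$H(s)/s$ and $R$ are bounded in $C^{p-1}$;*
- *$H(s)$, $|\lambda(s)-\lambda(0)|$ and $|R(s)-R(0)|$ are all $\gtrsim s$.*

*Proof.* Write $H''=J\iota+\ddot H$. Since $|\ddot H^{*j}(s)|\le L^js^{j-1}/(j-1)!$, the Neumann series gives a locally bounded $\rho$ with $J\rho=-\ddot H/J-\ddot H*\rho$. Its derivatives are bounded by induction, using
$$(\ddot H*\rho)^{(j)}=\sum_{i<j}\ddot H^{(i)}(0)\,\rho^{(j-1-i)}+\ddot H^{(j)}*\rho,\qquad j\le p-2.$$

As $H$ is nondecreasing, $J\ge\kappa$ and $|\ddot H|\le L$, we have $H(s)\gtrsim s$. The formula $A_j(s)/s=\int_0^1A_j'(zs)\,dz$ for $j=0,2$ then bounds $H(s)/s$ and $R$ in $C^{p-1}$.

Finally, after translation **N** holds on $[0,B-t_0]$. This interval has length at least $1/L$, and $\lambda$ and $R$ are constant beyond it. ∎

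**Lemma 3.** *If two models satisfy* **S** *and* **M**, *and $\eta=\|\mu*H-\mu_**H_*\|_\infty$ is small enough, then $|t_0-t_*|\lesssim\eta$.*

*Proof.* Let $0<a\le|t_0-t_*|$. For $F=\mu*H$ or $F=\mu_**H_*$,
$$\frac{F(t_0+a)-2F(t_0)+F(t_0-a)}a=\int\Big(1-\frac{|t-t_0|}a\Big)_+F''(dt).$$
The measure $(\mu*H)''$ is $J\,\mu*\iota_{t_0}$ plus a density bounded by $L$, and similarly for the starred model. So the expression is at least $J(1-\varepsilon)-La$ for the first model and at most $J_*\varepsilon+La$ for the second. This gives
$$J(1-\varepsilon)-J_*\varepsilon\le2La+4\eta/a.$$
Exchanging the models and adding, we get $\kappa(1-2\varepsilon)\le2La+4\eta/a$. Take $a=\min\{|t_0-t_*|,\kappa(1-2\varepsilon)/(4L)\}$. Then $a\lesssim\eta$, and for small $\eta$ the minimum must be $|t_0-t_*|$. ∎

The next lemma is the main step. Its hypothesis does not involve the noise laws. Eliminating an unknown convolution factor in this way is the cross-relation device of blind channel identification (Xu *et al.*, 1995).

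**Lemma 4.** *Let two models satisfy* **S** *and* **N**, *and translate each so that its endpoint is $0$. Suppose that*
$$\|A_j''*H_*-H''*A_{*j}\|_\sigma\lesssim\sigma^{p+2},\qquad j=1,2,3.\tag{5.2}$$
*Then, for $\sigma$ small enough and every $\Phi\in C^4(\mathbb R)$,*
$$\Big|\int\Phi\,d(H_*-H)\Big|\lesssim\sigma^p\|\Phi\|_{C^4},\qquad\int_0^B\Big|\int_s^B(\lambda_*-\lambda)\Big|\,ds\lesssim\sigma^p.\tag{5.3}$$

*Proof.* We work on $[0,B+1]$.

*Step 1: a linear equation.* By Lemma 2, $H_*''*(H'')^{-1}=c(\iota+v)$, where $c=J_*/J$ and $v$ is bounded in $C^{p-2}$. Put
$$\tilde H=H_*/c,\qquad e_j=A_j+v*A_j-A_{*j}/c.$$
Then $e_0=0$, and $cH''*e_j$ is the function in (5.2). Convolve it with $(H'')^{-1}$ and cut $[0,s]$ into intervals of length at most $\sigma$. This shows that each $e_j$ satisfies
$$\Big|\int_0^se_j\Big|\lesssim\sigma^{p+2}(s\vee\sigma).\tag{5.4}$$
By integration by parts, (5.4) is preserved under multiplication by a function bounded in $C^1$. So it also holds for
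$$e=e_3-R_*e_1-\lambda e_2+\lambda R_*e_0.$$

For $0\le u\le s\le B+1$, define
$$g(s,u)=\frac{\lambda(s-u)-\lambda(s)}u\cdot\frac{H(s-u)}{s-u},\qquad k(s,u)=g(s,u)\,[R(s-u)-R_*(s)].$$
Both are bounded in $C^3$, and $|g(s,s)|\gtrsim1$ by Lemma 2.

In $e$, the terms $A_j$ cancel, and so do the terms $A_{*j}$, because both models have the product form (2.1). The terms $v*A_j$ leave
$$\int_0^su\,v(u)\,(s-u)\,k(s,u)\,du=e(s).\tag{5.5}$$
Similarly, expanding $e_1-\lambda e_0$ and $e_2-Re_0$ gives
$$(\lambda_*-\lambda)(s)\,\tilde H(s)=\int_0^su\,v(u)(s-u)g(s,u)\,du-e_1(s),\tag{5.6}$$
$$(R_*-R)(s)\,\tilde H(s)=\int_0^sv(u)[R(s-u)-R(s)]H(s-u)\,du-e_2(s).\tag{5.7}$$

*Step 2: $D=R_*-R$ is small near $0$.* The integral in (5.7) is $O(s^3)$, so $|\int_0^sD\tilde H|\lesssim\sigma^4$ for $s\le\sigma$. Since $t/\tilde H(t)$ is bounded in $C^1$, integration by parts gives $|\int_0^stD(t)\,dt|\lesssim\sigma^4$ on the same range.

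Insert $D(t)=D(0)+D'(0)t+O(t^2)$, and take $s=\sigma$ and $s=\sigma/2$. We get $|D(0)|\lesssim\sigma^2$ and $|D'(0)|\lesssim\sigma$. Therefore
$$|D(s)|\lesssim(s\vee\sigma)^2\quad\text{on }[0,B+1].\tag{5.8}$$

*Step 3: $v$ is small on $[0,\sigma]$.* Let $m=\sup_{[0,\sigma]}|v|$. For $u\le s\le\sigma$, (5.8) gives $k(s,u)=k_0u+O(\sigma^2)$, where $k_0=J\lambda'(0)R'(0)$ and $|k_0|\ge\kappa^3$. Integrating (5.5) yields
$$\sup_{s\le\sigma}\Big|\int_0^sv(u)u^2(s-u)^2du\Big|\lesssim\sigma^{p+3}+m\sigma^6 .$$
On $[0,\sigma]$ we have $v=Q+O(\sigma^{p-2})$ for a polynomial $Q$ of degree at most $p-3$. On such polynomials, $\sup_{s\le1}|\int_0^sQ(u)u^2(s-u)^2du|$ is a norm, and so is equivalent to $\sup_{[0,1]}|Q|$. Rescaling to $[0,\sigma]$ gives $m\lesssim\sigma^{p-2}+m\sigma$. Hence $m\lesssim\sigma^{p-2}$.

*Step 4: propagation.* Put
$$U(s)=\frac12\int_0^s(s-u)^2u\,v(u)\,du,\qquad y(s)=\frac{U(s)}{s^2},\qquad\bar y(s)=\sup_{(0,s]}|y|.$$
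Then $U'''(u)=uv(u)$, and $U,U',U''$ vanish at $0$. Step 3 gives $\bar y(\sigma)\lesssim\sigma^p$.

Let $a(s)=k(s,s)$ and $b(s)=(\partial_uk)(s,s)$. Three integrations by parts turn (5.5) into
$$a(s)U'(s)-2b(s)U(s)-\int_0^sU(u)\,\partial_u^3[(s-u)k(s,u)]\,du=e(s).\tag{5.9}$$

Let $s\ge\sigma$. By (5.8), $R(0)-R_*(s)=-R'(0)s+O(s^2)$. Thus
$$a(s)=-g(s,s)R'(0)s+O(s^2),\qquad b(s)=-g(s,s)R'(0)+O(s),$$
and $a-sb=O(s^2)$. Also, by Lemma 2 and (5.8),
$$|a(s)|\gtrsim|R_*(s)-R_*(0)|-|D(0)|\gtrsim s,\qquad|a'(s)|\lesssim1.$$
Since $aU'-2bU=as^2y'+2s(a-sb)y$, equation (5.9) becomes
$$y'(s)=\frac{e(s)}{a(s)s^2}+O(\bar y(s)).$$
The function $1/(a(s)s^2)$ is $O(s^{-3})$ and its derivative is $O(s^{-4})$. By (5.4) and integration by parts,
$$\Big|\int_\sigma^s\frac{e(t)}{a(t)t^2}\,dt\Big|\lesssim\sigma^{p+2}\Big(\sigma^{-2}+\int_\sigma^\infty t^{-3}dt\Big)\lesssim\sigma^p .$$
So $\bar y(s)\lesssim\sigma^p+\int_\sigma^s\bar y$, and Gronwall's lemma gives
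$$|U(s)|\lesssim\sigma^ps^2\quad\text{on }[0,B+1].\tag{5.10}$$

*Step 5: the two bounds.* Subtract a constant from $\Phi$ so that $\int\Phi\,dH=0$. Then multiply it by a fixed smooth cutoff equal to $1$ on $[0,B]$ and to $0$ on $[B+\frac12,\infty)$. Neither operation changes $\int\Phi\,d(H_*-H)$.

The function $\Psi(u)=\int\Phi(u+t)\,dH(t)$ vanishes at $0$ and for $u\ge B+\frac12$. As $H_*=c(H+v*H)$,
$$\int\Phi\,d(H_*-H)=c\int_0^{B+1}U'''(u)\frac{\Psi(u)}u\,du=-c\int_0^{B+1}U(u)\Big(\frac{\Psi(u)}u\Big)'''du .$$
With (5.10), this is the first bound.

For the second, integrate (5.6) by parts as in (5.9):
$$(\lambda_*-\lambda)(s)\,\tilde H(s)=g(s,s)U'(s)+O(\sigma^ps^2)-e_1(s).$$
Divide by $\tilde H(s)\asymp s$ and integrate over $[s,B]$, treating the terms in $U'$ and $e_1$ by parts. By (5.10) and (5.4),
$$\Big|\int_s^B(\lambda_*-\lambda)\Big|\lesssim\sigma^p+\sigma^{p+2}/s.$$
The integral of this over $[\sigma^p,B]$ is $O(\sigma^p)$. On $[0,\sigma^p]$ the left side is bounded. ∎

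*End of the proof of Theorem 1.* We work on the event of Lemma 1. Put $\nu=\mu_*^{-1}*\mu$ and
$$d_j=A_{*j}-\nu*A_j=\mu_*^{-1}*(\mu_**A_{*j}-\mu*A_j).$$
The choice of the fit and the triangle inequality give
$$\|d_0\|_\infty+\sum_{j=1}^3\|d_j\|_\sigma\lesssim\sigma^{p+2}.$$
By Lemma 3, $|t_0-t_*|\lesssim\sigma^{p+2}$.

The $A_j''$ have bounded total variation, and $A_j''*H=H''*A_j$. Hence
$$A_j''*H_*-H''*A_{*j}=A_j''*d_0-H''*d_j$$
satisfies (5.2). Translating either model only translates this function, so Lemma 4 applies. Undoing the translations costs $O(|t_0-t_*|)$. Thus (5.3) holds in the original coordinates, with the outer integral taken over $[t_0,B]$.

By Lemma 2, $\chi_\ell$ is bounded in $C^4$ and supported in $[-1,2B+1]$. Since $m_**H_*'(t_*+\cdot)=\mathbf 1_{[0,\infty)}$,
$$\int\chi_\ell(t+u)\,dH_*(u)=\varphi_\ell(t),\qquad t\ge0.$$
Using $\nu*H_*'=H_*'-d_0'+\nu*(H_*'-H')$, we obtain
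$$\tilde r_\ell(x)=\int\chi_\ell\,(q_x*\nu*H_*')=\int\varphi_\ell\,q_x+\int\chi_\ell'\,(q_x*d_0)+\int\chi_\ell\,\big(q_x*\nu*(H_*'-H')\big).$$
The second term is $O(\sigma^{p+2})$. The third is $O(\sigma^p)$, by (5.3) applied to the translates of $\chi_\ell$. By (5.3) and **D** *i)*, the first is
$$\int_{t_0}^Be^{\ell t}f(x,t)\exp\Big(\int_t^B(\lambda_*-\lambda)\Big)dt=\bar r_\ell(x)+O(\sigma^p).$$
So the middle term of (5.1) is $O(\sigma^p)$.

Finally, $\psi_\ell(z)=-\int\mathbf 1\{z\le t\}\psi_\ell'(t)\,dt$ with $\|\psi_\ell'\|_1\lesssim1$. Lemma 1 therefore bounds the first term of (5.1) by $O(h^\beta)$, although $\psi_\ell$ depends on the data. We conclude by **D** *iii)* and the Borel–Cantelli lemma. ∎

### Proof of Theorem 2

We use the following standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Let $Q_0,\dots,Q_m$ be laws of the sample whose regression functions are pairwise at distance at least $2\eta$. Suppose either that $m=1$ and $\mathrm{KL}(Q_1,Q_0)=O(1)$, or that $m\ge2$ and $\mathrm{KL}(Q_j,Q_0)\le\frac1{10}\log m$ for all $j$. Then every estimator errs by at least $\eta$, with probability bounded away from zero, under some $Q_j$.

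*The first rate.* Take $M\equiv1$. Let $\phi$ be smooth and compactly supported, with $\phi(0)=1$ and $\int\phi=\int x_1\phi=0$. In (4.1), add to $\alpha$ one of $m\asymp b^{-d}$ bumps $b^\beta\phi((x-x^{(j)})/b)$ with disjoint supports in $\mathcal C$.

This leaves $H$, $\lambda$ and $R$ unchanged, so the models stay in $\mathcal P$. By (4.3), their regression functions are pairwise $\gtrsim b^\beta$ apart. The divergences from the unperturbed model are $O(nb^{2\beta+d})$, even if $T$ is observed. Take $b$ to be a small multiple of $(\log n/n)^{1/(2\beta+d)}$.

*The second rate.* Here we hide a signed perturbation in the law of the outliers.

**Lemma 5.** *Consider two laws of $(X,V,\delta)$ with $X$ uniform and $V\in[0,B]$. Let their conditional densities be $q_{x,i}$ and $q^*_{x,i}$, $i=0,1$, with $\int q^*_{x,i}\gtrsim1$. Let $N=\iota+v$, where $v$ is supported in $[0,1]$, $\int v=0$ and $\|v\|_\infty\le\varepsilon/9$. Then there are noise laws $\mu,\mu_*$ satisfying* **M** *for which the two laws of $(X,Z,\delta)$ satisfy*
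$$\mathrm{KL}\lesssim\sup_{x,i}\|N*q_{x,i}-q^*_{x,i}\|_2^2 .$$

*Proof.* Let $\Lambda(u)=e^{-|u|}/2$, $\mu_*=(1-\varepsilon)\iota+\varepsilon\Lambda$ and $\mu=\mu_**N$. We have $|v|+|\Lambda*v|\le9\|v\|_\infty\Lambda\le\varepsilon\Lambda$. So $\mu$ is a probability measure with $\mu\{0\}=1-\varepsilon$.

The observed densities differ by $\mu_**E$, where $E=N*q_{x,i}-q^*_{x,i}$ is supported in $[0,B+1]$. Moreover,
$$|\mu_**E|\lesssim|E|+\|E\|_2\Lambda,\qquad\mu_**q^*_{x,i}\gtrsim\Lambda.$$
This bounds the $\chi^2$ divergence, which dominates $\mathrm{KL}$. ∎

Start from the example of Section 4. Choose $\zeta\in C_c^\infty(0,1)$ with $\int u^j\zeta=\mathbf 1\{j=1\}$ for $0\le j\le3$. For small $\sigma$, put
$$v(u)=\sigma^{p-2}\zeta(u/\sigma),\qquad N=\iota+v,\qquad\theta=\sigma^p.$$

Let $g$ be $H_x$ or $\lambda H_x$. For $j\ge2$ we have $(v*g)^{(j)}=v^{(j-2)}*g''$, and $g''$ is a finite measure. Also $g$ is Lipschitz and $\int v=0$. Hence
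$$\|v*g\|_{C^j}\lesssim\sigma^{p-j},\qquad0\le j\le p.\tag{5.11}$$
For $s\ge\sigma$, Taylor's formula and the moments of $\zeta$ give
$$N*g(s)=g(s)-\theta g'(s)+O(\sigma^{p+3})=g(s-\theta)+O(\sigma^{p+3}),\tag{5.12}$$
and the same holds with $g'$ in place of $g$.

The second model will be a shift of the first by $\theta$, bent near the endpoint. Let
$$\xi(z)=\frac1z\int_0^zu(z-u)\zeta(u)\,du.$$
This function is smooth, vanishes near $0$ and equals $1$ for $z\ge1$. Let $\omega_0$ be a smooth cutoff equal to $1$ on $[0,B/8]$ and to $0$ on $[B/4,\infty)$. For $s\ge0$, define
$$H_{*x}=\omega_0\,(N*H_x)+(1-\omega_0)H_x(\cdot-\theta),\qquad\lambda_*(s)=\lambda\big(s-\theta\xi(s/\sigma)\big),$$
$$\Gamma_*(s)=\exp\Big(-\int_s^\infty\lambda_*\Big),\qquad F_{*x}=H_{*x}/\Gamma_* .$$

*The model is admissible.* On $[B/4,\infty)$ we have $F_{*x}=F_x(\cdot-\theta)$. On $[0,B/4]$, $F_{*x}\to F_x$ in $C^1$ as $\sigma\to0$, and $F_x'\gtrsim1$. So $F_{*x}$ is a distribution function on $[0,B]$. Together with $\Gamma_*$, which does not depend on $x$, it defines a model satisfying (1.2), with endpoint $0$.

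By (5.11) and the chain rule, $H_*$, $R_*H_*$ and $\lambda_*$ are bounded in $C^p$ and converge in $C^2$ to $H$, $RH$ and $\lambda$. Hence $R_*\to R$ in $C^1$, and **S** and **N** hold. Condition **D** holds because the density is bounded and affine in $x_1$, and $T_*\le1$.

*The models are hard to distinguish.* For $s\ge\sigma$, (4.2) and (5.12) give $N*q_{x,i}-q^*_{x,i}=O(\sigma^{p+3})$. For $0\le s\le\sigma$ we have $H_{*x}=N*H_x$, so both differences equal, up to sign,
$$(\lambda_*-\lambda)(s)\,(N*H_x)(s)-\int_0^sv(u)[\lambda(s-u)-\lambda(s)]H_x(s-u)\,du .$$
Expand $\lambda$ and $H_x$ at $0$, and use $\int_0^sv(u)u(s-u)\,du=\theta s\,\xi(s/\sigma)$. The product and the integral both equal
$$-\lambda'(0)H_x'(0)\,\theta s\,\xi(s/\sigma)+O(\sigma^{p+2}),$$
so their difference is $O(\sigma^{p+2})$. Outside $[0,B]$ the differences vanish. Therefore
$$\|N*q_{x,i}-q^*_{x,i}\|_2^2\lesssim\sigma\cdot\sigma^{2p+4}+\sigma^{2p+6}\lesssim\sigma^{2p+5}.$$
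Take $\sigma=n^{-1/(2p+5)}$. Lemma 5 gives two models of $\mathcal P$ whose sample laws have bounded divergence.

*The regression functions are separated.* By (5.11) and (5.12), $F_{*x}(s)-F_x(s-\theta)$ is $O(\theta)$ for $s\le\sigma$ and $O(\sigma^{p+3})$ for $s\ge\sigma$. Integration by parts gives $\bar r_{*\ell}=e^{\ell\theta}\bar r_\ell+o(\theta)$. So, uniformly in $x$,
$$r_*(x)=e^{-\theta}r(x)+o(\theta).\tag{5.13}$$
Thus $|r_*(x)-r(x)|\gtrsim\theta=n^{-p/(2p+5)}$ at every $x$. All the models used have $\tau_F=1$ and uniform $X$. ∎

### Proof of Theorem 3

We use one fact twice. If $m$ is a compactly supported signed measure and $\mu*m=0$, then $m=0$. Indeed, the Fourier transform of $m$ is entire and vanishes near the origin.

Equality of the observed laws gives $\mu*A_j''=\mu_**A_{*j}''$ for all $j$. Hence
$$\mu*(A_j''*H_*''-H''*A_{*j}'')=0,$$
and the bracket vanishes. Integrating twice shows that the function in (5.2) is zero. Letting $\sigma\to0$ in Lemma 4 gives $H_*=H(\cdot-\theta)$, with $\theta=t_*-t_0$.

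The Fourier transform of $H'$ has only isolated zeros, so $\mu=\mu_**\iota_\theta$. Now apply the same fact to
$$\mathbb P(X\in E,\delta=i,V\in\cdot)-\mathbb P(X_*\in E,\delta_*=i,V_*-\theta\in\cdot)$$
for each Borel set $E$ and $i=0,1$. It follows that $(X_*,Y_*,\delta_*)$ has the law of $(X,aY,\delta)$, with $a=e^{-\theta}$.

The law of $(X,Y,\delta)$ determines $\lambda=A_1/A_0$. It then determines the law of $(X,T)$ through $\mathbb E\,g(X,T)=\mathbb E[\delta g(X,Y)/\overline G(Y)]$. Finally, a probability measure has at most one atom of mass greater than $1/2$, which gives the last assertion. ∎

### Proof of Theorem 4

*i)* Start from the example of Section 4, with $\lambda=0$ in case *(a)* and $\alpha=0$ in case *(b)*. Take $\zeta\ge0$ in $C_c^\infty(1/2,1)$ with $\int u\zeta=1$. Put
$$v=\sigma^{p-2}\zeta(\cdot/\sigma),\qquad\theta=\sigma^p,\qquad N=\Big(1-\int v\Big)\iota+v.$$
For small $\sigma$, $N$ is a probability measure satisfying **M**. The first model has noise law $N$.

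The second model has $M\equiv1$ and
$$H_{*x}=N*H_x,\qquad\lambda_{*x}=\frac{N*(\lambda H_x)}{N*H_x},\qquad\Gamma_{*x}(s)=e^{-\int_s^\infty\lambda_{*x}},\qquad F_{*x}=\frac{H_{*x}}{\Gamma_{*x}}.$$
Since $F_{*x}'\Gamma_{*x}=N*q_{x,1}\ge0$, this defines $T_*$ and $C_*$, conditionally independent given $X$. By (4.2), the two observed laws coincide. In cases *(a)* and *(b)*, $\lambda_{*x}$ does not depend on $x$, so (1.2) holds.

The value $\lambda_{*x}(s)$ is the average of $\lambda(s-u)$ under the weights $H_x(s-u)N(du)$. It equals $\lambda(s)$ for $s\le\sigma/2$. Since $H_x$ is nondecreasing, it is within $O(\theta)$ of $\lambda(s)$ everywhere. So $\lambda_{*x}$ is smooth, and $|\lambda_{*x}(s)-\lambda(s)|\lesssim\sigma^{p-1}s$. The same argument applies to $R_*$ in case *(a)*. The stated hypotheses follow for each small fixed $\sigma$.

For $s\ge\sigma$, (5.12) now holds with error $O(\sigma^{p+1})$. Hence $\lambda_{*x}(s)=\lambda(s-\theta)+O(\sigma^{p+1}/s)$ on $[\sigma,B]$. So $F_{*x}(s)-F_x(s-\theta)$ is $O(\sigma^{p+1}\log(1/\sigma))$ on $[\sigma,B]$, and it is $O(\theta)$ on $[0,\sigma]$. Thus (5.13) holds again, and it suffices to fix $\sigma$ small.

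*ii)* Let $X$ be uniform. Take a density $\pi\in C^\infty(\mathbb R)$, positive exactly on $(0,B/2)$ and nondecreasing on $[0,B/4]$. Take $\lambda$ smooth and nonincreasing on $[0,\infty)$, with $\lambda'(0)<0$ and $\lambda=0$ on $[B/4,\infty)$. Put
$$F_x=\Pi\,(1+\alpha_0w(x)\lambda).$$
Since $\Pi\le B\pi$ on $[0,B/4]$, this is a distribution function for small $\alpha_0>0$. Here $R=\alpha_0\lambda/3$. So **S** *i)*, **S** *ii)*, **N** and **D** hold, and the densities $q_{x,i}$ are smooth on all of $\mathbb R$.

Compare this model with its translate by $\theta=\sigma^3$, for which $r_*=e^{-\theta}r$. Fix an integer $k\ge1$. For $1\le j\le k$, choose $\zeta_j\in C_c^\infty(0,1)$ with $\int u^i\zeta_j=\mathbf 1\{i=j\}$ for $0\le i\le k$. Put
$$v(u)=\sum_{j=1}^k\theta^j\sigma^{-j-1}\zeta_j(u/\sigma).$$
Then $\|v\|_\infty=O(\sigma)$, and $N=\iota+v$ has the same moments as $\iota_\theta$ up to order $k$. By Taylor's formula,
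$$N*q_{x,i}-q_{x,i}(\cdot-\theta)=O(\sigma^{k+1}).$$
With $\sigma=n^{-1/(2k+2)}$, Lemma 5 gives sample laws of bounded divergence. The separation is of order $n^{-3/(2k+2)}$, and $k$ is arbitrary. ∎
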